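# Noise Limits for Input–Output Data-Driven Stabilization of Minimal Continuous-Time Linear MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much measurement noise one input–output experiment may contain if it is to yield a stabilizing controller. We consider controllable and observable continuous-time plants of order $n$, with arbitrary observability indices, under a sufficiently exciting input. We study the largest $L^2$ noise level at which one linear time-invariant controller is guaranteed to stabilize all $n$-state systems consistent with the data. This level is bounded above and below by multiples of the $n$-th singular value of a Bezoutian of the plant. The two constants are explicit, though far apart, and depend only on the dimensions, the input, the duration, and a bound on the spectral radius. The lower bound is achieved by an algorithm that is given the noise bound but not $n$, and that returns a controller of order at most $n-1$. For short experiments with a fixed input shape, the bounds give the exact power of the duration with which the tolerable noise scales.

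## I. Introduction

A dataset is called informative for stabilization if one controller stabilizes every system that could have produced it [1]. With noisy data, this raises a quantitative question: for a given plant, up to which noise level are the data informative?

In *discrete time*, linear matrix inequality (LMI) designs originating in [1], [2] have been extended to noisy input–output data from general multi-input multi-output (MIMO) plants [3]. Under stochastic noise, estimated Hankel matrices are used for order selection [4] and, together with robust control, for stabilization [5]. Noise limits and experiment durations for plants with measured state are studied in [6], [7].

In *continuous time*, Gao, Bosso, Wang, Saussié, and Yi [8] stabilize any minimal MIMO plant with $n$ states, $m$ inputs, and $p$ outputs. Their theorem needs noise-free data, the value of $n$, and an excitation condition that involves an unknown reachability matrix. Their controller has order $n^2(m+p)$, and they leave open the reduction of this order and the case of unknown $n$. For noise-free data, the filter dimension has since been lowered to $n(m+1)$ [9], and $n$ can be obtained from a rank [10].

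Noisy continuous-time data are treated in [11], [12], which give necessary and sufficient LMIs for quadratic stabilization under bounds on an equation error. Both assume an autoregressive model of known order and an invertible data Gramian. If the observability indices of a minimal plant are unequal, that Gramian is singular on noise-free data. Moreover, the noise level that ensures feasibility in [11, Cor. 1] is not quantified.

Our contributions, all for minimal plants, are the following.

- **C1** We extend the main theorem of [8] to noisy data and unknown order, with an explicit noise threshold and an excitation condition on the input alone. The controller has order at most $n-1$, which is optimal in the worst case. Without noise, the algorithm also succeeds under the assumptions of [8].
- **C2** For every plant, we prove a converse that covers all design methods and all linear time-invariant (LTI) controllers. It matches C1 up to a factor that depends on the plant only through its dimensions and its spectral radius.
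- **C3** We show that the tolerable noise-to-signal ratio of an experiment of duration $T\to0$, with a fixed exciting input shape, is of exact order $T^\kappa$ for an explicit integer $\kappa$. At this noise level the plant can be stabilized, although it cannot be identified with bounded error.

To our knowledge, no two-sided bound of this kind was available for input–output data. Unlike [8], our method is indirect, since it fits a model. Its ingredients are classical: input–output filters [13], Bezoutians [14], balanced truncation [15], [16], Glover's maximally robust controller [17], and bilinear pole shifting [18]. The new part is the estimates that connect them with a loss that does not grow as the plant approaches non-minimality.

*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|$ for the norm of $L^2[0,T]$. The symbol $\partial$ is the distributional derivative on $(0,T)$. Singular values are listed in decreasing order and continued by zeros. We set
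$$q:=\min\{m,p\},\qquad \Lambda_k:=\big(32(k+1)\big)^k .$$

## II. Problem Statement

The plant is
$$\dot x=Ax+Bu,\qquad y=Cx+v, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and measurement noise $v$. The matrices, the order $n\ge1$, and $x(0)$ are unknown. Let $P(s):=C(sI-A)^{-1}B$, and let $\rho$ be the spectral radius of $A$.

**Assumption 1.** *The realization $(A,B,C)$ is minimal.*

The dataset consists of $u,y\in L^2[0,T]$, and a bound $\|v\|\le\varepsilon$ is given. Let $\mathcal C_k(\varepsilon)$ be the set of all triples with $k$ states, minimal or not, that reproduce the dataset for some initial state and some noise of norm at most $\varepsilon$.

**Problem 1.** *From $u$, $y$, and $\varepsilon$, find a controller*
$$\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c+D_cy \tag{2}$$
*that makes the closed-loop matrix Hurwitz for every system in $\mathcal C_n(\varepsilon)$, and thus for the plant.*

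For a given plant and input, the *noise limit* $\varepsilon^\star$ is the supremum of those $\varepsilon$ for which such a controller exists for each $x(0)$ and each $\|v\|\le\varepsilon$. It is zero if there is no such $\varepsilon$. The definition restricts neither the design method nor the controller order.

## III. Filtered Models of the Data

### A. Polynomial Norms

For a scalar or matrix polynomial $f=\sum_j f_js^j$ of degree at most $k$, the Bombieri norm is defined by $[f]_k^2:=\sum_j\binom kj^{-1}|f_j|^2$. The Cauchy–Schwarz inequality and Parseval's identity give
$$|f(s)|\le(1+|s|^2)^{k/2}[f]_k,\qquad [f]_k\le\max_{|s|=1}|f(s)|. \tag{3}$$

For a homogeneous polynomial in several variables, let $\langle f\rangle^2:=\sum_\alpha\alpha!\,|f_\alpha|^2$. Bombieri's inequality [19] states that $\langle fg\rangle\ge\langle f\rangle\langle g\rangle$. For scalar $g$ of degree at most $l$, homogenization gives the left inequality in
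$$\tbinom{k+l}{k}^{-1/2}[g]_l[f]_k\le[gf]_{k+l}\le[g]_l[f]_k . \tag{4}$$
The right inequality follows from Cauchy–Schwarz and Vandermonde's identity.

Let $a$ be scalar with $[a]_k=1$, and let $0<d\le\frac12$. If $|s|\le\frac12$ and every root of $a$ is at distance at least $d$ from $s$, then
$$|a(s)|\ge(d/2)^k. \tag{5}$$
Indeed, write $a=a_0\prod_j(s-\lambda_j)$. Then (4) gives $1\le|a_0|\prod_j(1+|\lambda_j|)$, and $1+|\lambda_j|\le\frac32+|s-\lambda_j|\le\frac2d|s-\lambda_j|$.

### B. Residuals and Excitation

For a distribution $f$ on $(0,T)$, let
$$\|f\|_{-k}:=\inf\{\|g\|:\ (\partial+1)^kg=f\}.$$
For scalar $a$ of degree at most $l$,
$$\|a(\partial)f\|_{-k-l}\le[a]_l\,\|f\|_{-k}. \tag{6}$$
To see this, pass $g$ through the filter $a(s)/(s+1)^l$, whose $H_\infty$ norm is at most $[a]_l$ by (3).

A *model of degree $k$* is a pair $M=(a,b)$ of real polynomials, where $a$ is scalar with $\deg a\le k$ and $[a]_k=1$, and $b$ is $p\times m$ with $\deg b<k$. Its *residual* is
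$$\operatorname{res}(M):=\|a(\partial)y-b(\partial)u\|_{-k}.$$

No derivative of the data is needed to compute it. One passes $u$ and $y$ through the filters $s^j/(s+1)^k$, $0\le j\le k$, and projects out the transients $t^ie^{-t}$, $i<k$. The Gram matrix of the resulting signals expresses $\operatorname{res}(M)^2$ as a quadratic form in $(a,b)$. A minimizer is found by least squares in $b$, followed by a symmetric eigenvalue problem in $a$.

The *model of a triple* with $k$ states, characteristic polynomial $\chi$, and transfer matrix $P'$ is $(a,aP')$, where $a=\chi/[\chi]_k$. If the triple lies in $\mathcal C_k(\varepsilon)$, with noise $v'$, then $a(\partial)y-b(\partial)u=a(\partial)v'$. By (6), its model has residual at most $\varepsilon$.

We measure excitation by
$$\gamma_k:=\min\big\{\|e(\partial)u\|_{-l}:\ 1\le l\le2k,\ \ e\in\mathbb R^{1\times m}[s],\ \ \deg e<l,\ \ [e]_l=1\big\}.$$
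This number is nonincreasing in $k$ and is computed from Gram matrices of the filtered input. We put $\delta_k:=\varepsilon/\gamma_k$, with $\delta_k:=0$ if $\varepsilon=0$.

**Assumption 2.** *$\gamma_n>0$, that is, $u$ satisfies no nontrivial equation $e(\partial)u=0$ of order less than $2n$.*

For instance, each input channel may be a sum of at least $n$ sinusoids, with all frequencies positive and distinct.

## IV. A Bezoutian Measure of Minimality

Let $\psi_i(s):=\binom{k-1}{i}^{1/2}s^i$, $0\le i<k$. These polynomials are orthonormal for $[\cdot]_{k-1}$. For $a,b$ of degree at most $k$, define $\mathcal B_k(a,b)\in\mathbb R^{kp\times km}$ through its blocks:
$$\frac{a(s)b(\tau)-b(s)a(\tau)}{s-\tau}=\sum_{i,j<k}\mathcal B_{ij}\,\psi_i(s)\psi_j(\tau). \tag{7}$$
For a model $M$ of degree $k$, let $\sigma_j(M)$ be the singular values of this matrix.

**Lemma 1.** *Let $a\neq0$.*

*(i) If $b/a$ is strictly proper, then $\operatorname{rank}\mathcal B_k(a,b)$ is its McMillan degree.*

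*(ii) $|\mathcal B_k(a,b)|\le k[a]_k[b]_k$.*

*(iii) If $g$ is a real scalar polynomial with $[g]_l=1$, then each singular value of $\mathcal B_{k+l}(ga,gb)$ lies between $2^{-k-l}$ and $1$ times the corresponding singular value of $\mathcal B_k(a,b)$.*

*Proof.* (i) Let $(A',B',C')$ be a minimal realization of $b/a$. Then $a(A')=0$, so $a(s)(sI-A')^{-1}$ is a polynomial of degree less than $k$. By the resolvent identity, (7) equals
$$a(s)C'(sI-A')^{-1}\cdot a(\tau)(\tau I-A')^{-1}B'.$$
The coefficient matrix of the first factor is injective by observability. That of the second is surjective by controllability.

(ii) It suffices to treat one entry of $b$. Homogenize separately in $s$ and in $\tau$. In bidegree $(k,k)$, the norm $\langle\cdot\rangle$ is $k!$ times the tensor product norm induced by $[\cdot]_k$. The numerator of (7) therefore has norm at most $\sqrt2\,k!\,[a]_k[b]_k$. The denominator has norm $\sqrt2$, and the quotient has norm $(k-1)!\,|\mathcal B_k(a,b)|$. Bombieri's inequality gives the claim.

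(iii) We have $\mathcal B_{k+l}(ga,gb)=(N\otimes I_p)\mathcal B_k(a,b)(N^\top\otimes I_m)$, where $N$ represents multiplication by $g$. By (4), $N$ is injective with singular values in $[2^{-(k+l)/2},1]$. ∎

**Definition 1.** *The minimality margin of the plant is $\sigma_\star:=\sigma_n(M_\star)$, where $M_\star$ is the model of $(A,B,C)$.*

The margin does not depend on the state coordinates. By Lemma 1, $\sigma_{n+1}(M_\star)=0$, and $\sigma_\star>0$ exactly when Assumption 1 holds.

The next lemma compares any two models that fit the data. Its bounds involve neither $x(0)$ nor the size of $y$.

**Lemma 2.** *Let $\gamma_k>0$. Let $M=(a,b)$ and $M'=(a',b')$ be models of degrees $l,l'\le k$ with residuals at most $\varepsilon$. Then, for all $j$,*
$$[a'b-ab']_{l+l'}\le2\delta_k,\qquad \sigma_j(M)\le4^k\big(\sigma_j(M')+4k\delta_k\big). \tag{8}$$

*Proof.* Let $e:=a'b-ab'$. Since $a$ and $a'$ are scalar, the output cancels in the identity
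$$e(\partial)u=a(\partial)\big(a'(\partial)y-b'(\partial)u\big)-a'(\partial)\big(a(\partial)y-b(\partial)u\big).$$
By (6), $\|e(\partial)u\|_{-l-l'}\le2\varepsilon$. Applying the definition of $\gamma_k$ to each row of $e$ gives the first bound. Next,
$$\mathcal B_{l+l'}(aa',a'b)=\mathcal B_{l+l'}(aa',ab')+\mathcal B_{l+l'}(aa',e).$$
The last term has norm at most $4k\delta_k$ by Lemma 1(ii). Weyl's inequality and Lemma 1(iii) give the second bound. ∎

Let $M_k$ be a model of degree $k$ with least residual. We select the order with the test
$$\operatorname{res}(M_k)\le\varepsilon,\qquad \sigma_{k+1}(M_k)\le k4^{k+1}\delta_k. \tag{9}$$

**Lemma 3.** *Under Assumptions 1 and 2, (9) holds for $k=n$. If $\sigma_\star>\Lambda_n\delta_n$, it fails for every $k<n$.*

*Proof.* We have $\operatorname{res}(M_n)\le\operatorname{res}(M_\star)\le\varepsilon$. The second inequality of (9) follows from (8) and $\sigma_{n+1}(M_\star)=0$. If (9) holds for some $k<n$, then (8) yields
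$$\sigma_\star\le4^n\big(\sigma_{k+1}(M_k)+4n\delta_n\big)\le2n16^n\delta_n\le\Lambda_n\delta_n .\qquad\blacksquare$$

## V. Output-Feedback Stabilization from Noisy Data

Systems in $\mathcal C_n(\varepsilon)$ may have different numbers of unstable poles, which prevents a small-gain argument for additive errors on the imaginary axis. We therefore look for a disc in the left half-plane in which none of them has a pole. Relative to that disc, each has exactly $n$ "unstable" poles, and one controller can move them all inside.

We use the following facts [15], [16]. Let $G$ be real rational and proper, with all poles in one of the open half-planes $\pm\operatorname{Re}w>0$. Its Gramians are the integrals of $(wI-A_G)^{-1}B_GB_G^\top(wI-A_G)^{-*}$ and of the dual expression over $i\mathbb R$, with measure $|dw|/2\pi$. Its Hankel singular values $\eta_j$ are therefore the singular values of the integral operator with kernel
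$$C_G(wI-A_G)^{-1}(w'I-A_G)^{-1}B_G=\frac{G(w')-G(w)}{w-w'}. \tag{10}$$
If $\eta_k>\eta_{k+1}$ or $k=0$, the balanced truncation $\bar G$ of order $k$ has its poles in the same half-plane and $\bar G(\infty)=G(\infty)$. Both of its Gramians equal $\operatorname{diag}(\eta_1,\dots,\eta_k)$, and
$$\sup_{w\in i\mathbb R}\|G(w)-\bar G(w)\|_2\le2\sum_{j>k}\eta_j. \tag{11}$$

### A. A Disc Free of Consistent Poles

Fix $k$ and write $M_k=(\hat a,\hat b)$, $\hat P=\hat b/\hat a$, $\delta=\delta_k$, and $\Lambda=\Lambda_k$. Let $r:=1/(16(k+1))$, so that $\Lambda=(2/r)^k\ge64^k$. The $k+1$ discs
$$|s+4r(2j+1)|<4r,\qquad j=0,\dots,k, \tag{12}$$
are disjoint and lie in $\{|s|\le\frac12,\ \operatorname{Re}s<0\}$. At least one contains no root of $\hat a$. Let $c$ be its center, $\Omega:=\{|s-c|<r\}$, $S$ the boundary of $\Omega$, and $s_0:=c-r$.

The map
$$w=\varphi(s):=1-\frac{2r}{s-s_0}$$
sends $\Omega$ onto the open left half-plane. Hence $G:=\hat P\circ\varphi^{-1}$ is proper, with all poles in $\operatorname{Re}w>0$. It has a scalar denominator of degree $k$, so its McMillan degree is at most $kq$. Let $\eta_j$ be its Hankel singular values.

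**Lemma 4.** *For all $j$, $\ \Lambda^{-2}\sigma_j(M_k)\le\eta_j\le(5/4)^k\Lambda^2\sigma_j(M_k)$.*

*Proof.* In (10), substitute $w=\varphi(s)$ and $w'=\varphi(\tau)$, using
$$w-w'=\frac{2r(s-\tau)}{(s-s_0)(\tau-s_0)},\qquad |dw|=\frac{2r\,|ds|}{|s-s_0|^2}.$$
Up to unitary factors, the operator becomes the one on $L^2(S,|ds|/2\pi)$ with kernel
$$\frac{\hat P(\tau)-\hat P(s)}{s-\tau}=\sum_{i,j}\frac{\psi_i(s)}{\hat a(s)}\,\mathcal B_{ij}\,\frac{\psi_j(\tau)}{\hat a(\tau)}.$$
Let $E$ be the map $g\mapsto g/\hat a$ from complex polynomials with norm $[\cdot]_{k-1}$ into this $L^2$ space. The factorization shows that
$$\sigma_{\min}(E)^2\,\sigma_j(M_k)\le\eta_j\le\sigma_{\max}(E)^2\,\sigma_j(M_k). \tag{13}$$

On $S$, (3) and (5) give $\Lambda^{-1}\le|\hat a|\le(5/4)^{k/2}$. Since $S$ has measure $r<1$, (3) yields $\sigma_{\max}(E)^2\le(5/4)^k\Lambda^2$.

For the lower bound, write $g=\sum_{j<k}g_j((s-c)/r)^j$, so that $\|g\|_{L^2(S)}^2=r\sum_j|g_j|^2$. By (4) and Cauchy–Schwarz,
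$$[g]_{k-1}^2\le\sum_{j<k}|g_j|^2\ \sum_{j<k}\Big(\frac5{4r^2}\Big)^j\le\Big(\frac5{4r^2}\Big)^k\|g\|^2_{L^2(S)}.$$
Thus $\sigma_{\min}(E)^2\ge(4r/5)^{2k}\ge\Lambda^{-2}$. ∎

**Lemma 5.** *Suppose that $\gamma_k>0$, $\operatorname{res}(M_k)\le\varepsilon$, and $\sigma_k(M_k)>\Lambda^4\delta$. Then no system in $\mathcal C_k(\varepsilon)$ has an eigenvalue in $|s-c|\le2r$. Moreover, the transfer matrix $P'$ of each such system satisfies $|P'-\hat P|\le\Lambda^3\delta$ on $S$.*

*Proof.* Let $M=(a,b)$ be the model of a system in $\mathcal C_k(\varepsilon)$. By (3) and (8), for $|s|\le\frac12$,
$$|P'(s)-\hat P(s)|\le\frac{2(5/4)^k\delta}{|a(s)\hat a(s)|}. \tag{14}$$

Suppose that $a$ has a root in $|s-c|\le2r$. Divide $2r<|s-c|<3r$ into $k+1$ open annuli of equal width. One of them contains no root of $a$. Its middle circle $\Gamma$ is at distance at least $r/(2k+2)=8r^2$ from the roots of $a$, and at least $r$ from those of $\hat a$. By (5), $|a|\ge16^k\Lambda^{-2}$ and $|\hat a|\ge\Lambda^{-1}$ on $\Gamma$. Hence, on $\Gamma$,
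$$|P'-\hat P|\le\beta:=2(5/64)^k\Lambda^3\delta .$$

Split the state space according to the eigenvalues inside and outside $\Gamma$. This gives $P'=P_{\rm in}+P_{\rm out}$, where $P_{\rm out}$ has fewer than $k$ states, and $aP_{\rm in}$ and $aP_{\rm out}$ are polynomials of degree less than $k$. Both $\hat P$ and $P_{\rm out}$ are analytic inside and on $\Gamma$. For $|s|=1$, Cauchy's formula therefore gives
$$P_{\rm in}(s)=\frac1{2\pi i}\oint_\Gamma\frac{P'(\tau)-\hat P(\tau)}{s-\tau}\,d\tau,\qquad |P_{\rm in}(s)|\le6r\beta\le\beta .$$
By (3), $[aP_{\rm in}]_k\le2^{k/2}\beta$.

Now $\mathcal B_k(a,b)=\mathcal B_k(a,aP_{\rm out})+\mathcal B_k(a,aP_{\rm in})$, and the first term has rank less than $k$. Lemma 1(ii) gives $\sigma_k(M)\le k2^{k/2}\beta\le\Lambda^3\delta$. By (8),
$$\sigma_k(M_k)\le4^k(\Lambda^3+4k)\delta\le\Lambda^4\delta,$$
a contradiction. This proves the first claim.

It follows from (5) that $|a|,|\hat a|\ge\Lambda^{-1}$ on $S$. The second claim now follows from (14). ∎

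### B. A Robust Controller of Order Less Than $k$

Suppose that $\eta:=\eta_k>\eta_{k+1}$. Let $(\bar A,\bar B,\bar C,\bar D)$ realize the balanced truncation $\bar G$ of order $k$. Then $-\bar A$ is Hurwitz and
$$\bar A\Sigma+\Sigma\bar A^\top=\bar B\bar B^\top,\qquad \bar A^\top\Sigma+\Sigma\bar A=\bar C^\top\bar C, \tag{15}$$
where $\Sigma=\operatorname{diag}(\Sigma_1,\eta I)$ and $\Sigma_1\succ\eta I$ has size $\ell\le k-1$. Partition $\bar C=[C_1\ \ C_2]$ accordingly, and set
$$L:=\bar B^\top\Sigma^{-1},\qquad W:=\Sigma-\eta^2\Sigma^{-1}=\operatorname{diag}(W_1,0),\qquad W_1\succ0.$$
Define a controller with input $\bar y$ and state $\xi\in\mathbb R^\ell$ by
$$\begin{aligned}\hat x&=\operatorname{col}\big(\xi,\ C_2^\dagger(\bar y-C_1\xi)\big),\qquad u=-L\hat x,\\ \dot\xi&=[I\ \ 0](\bar A\hat x+\bar Bu)+W_1^{-1}C_1^\top(\bar y-\bar C\hat x),\end{aligned} \tag{16}$$
where $\dagger$ denotes the pseudoinverse. Let $(A_K,B_K,C_K,D_K)$ be its matrices and $K$ its transfer matrix.

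The following is a form of Glover's result [17]. We include a proof because we need the order bound.

**Lemma 6.** *Controller (16) stabilizes $\dot{\bar x}=\bar A\bar x+\bar Bu$, $\bar y=\bar C\bar x+d$. The closed-loop transfer matrix $Q$ from $d$ to $u$ has $H_\infty$ norm at most $1/\eta$.*

*Proof.* Let $\tilde x:=\bar x-\hat x$. Since $C_2^\top(\bar y-\bar C\hat x)=0$,
$$\tfrac{d}{dt}(W\tilde x)=W\bar A\tilde x-\bar C^\top(\bar C\tilde x+d).$$
By (15),
$$\bar A^\top\Sigma^{-1}+\Sigma^{-1}\bar A=L^\top L,\qquad \bar A^\top W+W\bar A=\bar C^\top\bar C-\eta^2L^\top L.$$
The function $V:=\eta^2\bar x^\top\Sigma^{-1}\bar x+\tilde x^\top W\tilde x$ is a positive definite quadratic form in $(\bar x,\xi)$. Using $u+L\bar x=L\tilde x$, we obtain
$$\dot V=|d|^2-\eta^2|u|^2-|\bar C\tilde x+d|^2. \tag{17}$$

For $d=0$, all solutions are thus bounded. If the closed loop were not Hurwitz, it would have a nonzero periodic or constant solution. Along it $V$ is constant, so $u=0$ and $\bar C\tilde x=0$. Then $\dot{\bar x}=\bar A\bar x$ forces $\bar x=0$, and hence $L\tilde x=0$. It follows that $\frac d{dt}(W\tilde x)=-\bar A^\top W\tilde x$, which forces $W\tilde x=0$. So $V=0$, a contradiction.

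Integrating (17) gives the bound on $Q$. ∎

To return to the variable $s$, we implement
$$\begin{aligned}\dot x_c&=s_0x_c+\xi,\\ \xi-2rx_c&=A_K\xi+B_K(y-\bar Du),\\ u&=C_K\xi+D_K(y-\bar Du).\end{aligned} \tag{18}$$
The last two equations are linear in $(\xi,u)$, with coefficient matrix
$$J:=\begin{bmatrix}I-A_K&B_K\bar D\\-C_K&I+D_K\bar D\end{bmatrix}.$$
If $J$ is invertible, (18) is a controller of the form (2) with order $\ell$.

**Lemma 7.** *Consider a system with $k$ states and no eigenvalue in $\Omega\cup S$. Let $P'$ be its transfer matrix, and suppose that $\Delta:=P'-\bar G\circ\varphi$ satisfies $\|\Delta\|_2<\eta$ on $S$. Then $J$ is invertible, and all eigenvalues of the closed loop with (18) lie in $\Omega$.*

*Proof.* Write the system and (18) as a square set of linear equations in $(x,x_c,\xi,u)$, with $s$ in place of $d/dt$. Let $f(s)$ be its determinant. The variable $s$ occurs only on the diagonal of the first two blocks. Hence $\deg f\le k+\ell$, and the coefficient of $s^{k+\ell}$ is $\det J$.

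Let $\chi$ be the characteristic polynomial of the system, and let $w=\varphi(s)$. Eliminating $x$ and $x_c$ turns $\xi-2rx_c$ into $w\xi$, so
$$f(s)=\chi(s)(s-s_0)^\ell\det(wI-A_K)\det\big(I-K(w)(P'(s)-\bar D)\big).$$
Let $\chi_{\rm cl}$ be the closed-loop characteristic polynomial in Lemma 6, and define the polynomials
$$g_1(s):=(s-s_0)^{k+\ell}\chi_{\rm cl}(w),\qquad g_0(s):=(s-s_0)^k\det(wI-\bar A).$$
Since $Q=(I-K(\bar G-\bar D))^{-1}K$, we obtain
$$f(s)=\frac{\chi(s)g_1(s)}{g_0(s)}\det\big(I-Q(w)\Delta(s)\big).$$

The polynomial $g_1$ has $k+\ell$ zeros in $\Omega$ and none on $S$. Neither $\chi$ nor $g_0$ vanishes on $\Omega\cup S$. On $S$ we have $\|Q\Delta\|_2<1$, so the last determinant does not vanish and has winding number zero. By the argument principle, $f$ has $k+\ell$ zeros in $\Omega$. Therefore $\det J\ne0$, and the closed-loop characteristic polynomial $f/\det J$ has all its zeros in $\Omega$. ∎

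### C. Controller Synthesis and the Noise Limit

---

**Algorithm 1.** Stabilization from noisy input–output data

**Input:** $u$ and $y$ on $[0,T]$, and the noise bound $\varepsilon$.

1. *Order selection.* For $k=1,2,\dots$, compute $M_k$ and $\gamma_k$. Stop at the first $k$ that satisfies (9).
2. *Disc selection.* Choose a disc (12) without roots of $\hat a$, and form $G$.
3. *Reduction.* Compute the balanced truncation of $G$ of order $k$.
4. *Gain computation.* Form $(A_K,B_K,C_K,D_K)$ from (16).

**Output:** Controller (18).

---

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) (Certificate.) Suppose that Step 1 stops at an index $k$ with $\gamma_k>0$, $\mathcal C_k(\varepsilon)\ne\emptyset$, and*
$$\sigma_k(M_k)>2q\Lambda_k^5\delta_k. \tag{19}$$
*Then Algorithm 1 returns a controller of order at most $k-1$ that stabilizes every system in $\mathcal C_k(\varepsilon)$.*

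*(b) (Sufficiency.) Let Assumption 2 hold, and let $\varepsilon<\gamma_n\sigma_\star/(q\Lambda_n^6)$. Then, for every $x(0)$ and every $\|v\|\le\varepsilon$, the hypotheses of (a) hold with $k=n$. Thus Algorithm 1 solves Problem 1.*

*(c) (Converse.) Let $u$ be any input, and let $\varepsilon>n(2+\rho)^{4n}e^{(1+\rho)T}\|u\|\sigma_\star$. For the dataset with $x(0)=0$ and $v=0$, the set $\mathcal C_n(\varepsilon)$ contains two minimal systems that have no common stabilizing controller (2) of any order.*

*Consequently,*
$$\boxed{\ \frac{\gamma_n}{q\Lambda_n^6}\,\sigma_\star\ \le\ \varepsilon^\star\ \le\ n(2+\rho)^{4n}e^{(1+\rho)T}\|u\|\,\sigma_\star\ } \tag{20}$$

*Proof.* (a) By Lemma 4, (9), and $8k^25^k\le64^k\le\Lambda$,
$$2\sum_{j>k}\eta_j\le2kq\,(5/4)^k\Lambda^2\,k4^{k+1}\delta\le q\Lambda^3\delta .$$
By Lemma 4 and (19), $\eta_k>2q\Lambda^3\delta$. In particular $\eta_k>\eta_{k+1}$, so Steps 3 and 4 are well defined.

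Condition (19) also implies the hypothesis of Lemma 5. Every system in $\mathcal C_k(\varepsilon)$ therefore has no eigenvalue in $\Omega\cup S$. By (11), its transfer matrix satisfies
$$\|P'-\bar G\circ\varphi\|_2\le\Lambda^3\delta+q\Lambda^3\delta<\eta_k\quad\text{on }S.$$
Lemma 7 completes the proof, because $\Omega$ lies in the open left half-plane.

(b) The hypothesis reads $\sigma_\star>q\Lambda_n^6\delta_n$. By Lemma 3, Step 1 stops at $k=n$. The set $\mathcal C_n(\varepsilon)$ contains the plant. If (19) failed, then (8) would give
$$\sigma_\star\le4^n(2q\Lambda_n^5+4n)\delta_n\le q\Lambda_n^6\delta_n,$$
a contradiction.

(c) Let $\alpha:=1+\rho$, and let $\eta_j$ now denote the Hankel singular values of the stable transfer matrix $P(\cdot+\alpha)$. The factorization behind (13) applies to $M_\star=(a,b)$ on the line $\operatorname{Re}s=\alpha$.

On that line, every eigenvalue $\lambda$ of $A$ satisfies $|s-\lambda|\ge1$ and $1+|s|\le(2+\rho)|s-\lambda|$. Also, $[\det(sI-A)]_n\le(1+\rho)^n$ by (4). If $[g]_{n-1}=1$ and $\lambda_1$ is an eigenvalue, then (3) gives
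$$\Big|\frac{g(s)}{a(s)}\Big|\le\frac{(2+\rho)^{2n}}{|s-\lambda_1|}.$$
Since $\int|s-\lambda_1|^{-2}|ds|/2\pi\le\frac12$, we obtain $\eta_n\le\frac12(2+\rho)^{4n}\sigma_\star$.

Truncate all states with $\eta_j=\eta_n$ and undo the shift. By (11), this gives a strictly proper $P_0$ with fewer than $n$ states such that $(P-P_0)(\cdot+\alpha)$ has $H_\infty$ norm at most $n(2+\rho)^{4n}\sigma_\star$. Weighting the signals by $e^{-\alpha t}$ shows that the zero-state responses of $P$ and $P_0$ to $u$ differ in norm by at most
$$n(2+\rho)^{4n}e^{\alpha T}\|u\|\sigma_\star<\varepsilon .$$

Pad $P_0$ to $n-1$ states with decoupled modes. Perturb it slightly so that it is minimal and its state matrix is invertible. Add a state $\dot\zeta=u_1$, and add $\pm\theta\zeta$ to the first output, with $\theta>0$. Both resulting systems are minimal, being parallel connections of minimal systems with disjoint spectra. By continuity, both lie in $\mathcal C_n(\varepsilon)$ if $\theta$ and the perturbation are small.

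Fix any controller (2). The two closed-loop matrices differ only in the sign of the column belonging to $\zeta$, so their determinants are opposite. Real Hurwitz matrices of equal size have nonzero determinants of equal sign. Hence at least one of the two loops is not stable. ∎

**Remark 1.** The order $n-1$ cannot be lowered in general. Take the plant whose only nonzero transfer function is $1/s^n$, from $u_1$ to $y_1$. With a controller of order $\ell$, the closed-loop polynomial is $s^n\chi_c(s)-h(s)$ with $\deg h\le\ell$. If $\ell\le n-2$, its coefficient of $s^{n-1}$ vanishes.

**Remark 2.** If $n$ is known, one may set $k=n$ and skip the test (9). Part (b) then holds without $\varepsilon$ being supplied to the algorithm. Also, the proofs of (a) and (b) use consistency only through the bound $\operatorname{res}\le\varepsilon$. They therefore cover process disturbances and input errors whenever the model of the plant satisfies that bound.

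We next check that the algorithm succeeds whenever the main theorem of [8] applies. There, $F$ is a Hurwitz matrix with distinct real eigenvalues $\lambda_1,\dots,\lambda_n$. A signal $z$ collects the functions $e^{\lambda_it}$ and the zero-state responses of $(sI-F)^{-1}$ to the entries of $u$ and $y$. It is shown in [8] that $\dot z=A_ez+B_eu$ and that $y$ is a linear function of $z$. In this realization, the transfer matrices from $u$ to $y$ and to the exponentials are $P$ and $0$. Assumption 2 of [8] includes the condition
$$\operatorname{im}\,[B_e\ \ A_eB_e\ \ A_e^2B_e\ \cdots]\subseteq\operatorname{im}\int_0^Tzz^\top dt. \tag{21}$$

**Corollary 1.** *Let $\varepsilon=0$, and let Assumption 1 and (21) hold. Then Algorithm 1, which is not given $n$, stabilizes the plant with a controller of order at most $n-1$.*

*Proof.* Let $(a,b)$ be a model of degree at most $n$ with zero residual, and let $f(s):=\det(sI-F)$. By partial fractions, the filtered signal $(a/f)y-(b/f)u$ is a linear function of $z$. It is annihilated by $f(\partial)$, so it is a combination of the $e^{\lambda_it}$. Subtracting this combination gives a matrix $N$ with
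$$Nz\equiv0,\qquad N(sI-A_e)^{-1}B_e=(aP-b)/f.$$
By (21), $aP=b$.

By Lemma 1(i), every such model has a Bezoutian of rank $n$. Hence Step 1 stops exactly at $k=n$, with $\hat P=P$. Every eigenvalue of $A$ is then a root of $\hat a$, and $\bar G=G$. Lemma 7 applies with $\Delta=0$. ∎

## VI. Short Experiments and Examples

Define the subspaces
$$\mathcal K_i:=\bigcap_{h<i}\ker CA^h,\qquad \mathcal R_j:=\sum_{h<j}\operatorname{im}A^hB,$$
with $\mathcal K_0=\mathbb R^n$ and $\mathcal R_0=\{0\}$. Let $\nu$ and $\mu$ be the least indices with $\mathcal K_\nu=\{0\}$ and $\mathcal R_\mu=\mathbb R^n$. Set
$$\kappa:=1+\max\{i+j:\ \mathcal K_i\not\subseteq\mathcal R_j\}.$$
Then $\max\{\nu,\mu\}\le\kappa\le\nu+\mu-1$.

**Theorem 2.** *Let Assumption 1 hold, and let $u(t)=\bar u(t/T)$, where $\bar u$ satisfies Assumption 2 on $[0,1]$. There are $c_1,c_2>0$, independent of $T$, such that for all small $T$*
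$$c_1T^\kappa\le\varepsilon^\star/\|u\|\le c_2T^\kappa .$$
*Algorithm 1, run in the time variable $t/T$, solves Problem 1 whenever $\varepsilon\le c_1T^\kappa\|u\|$. The upper bound holds for every nonzero input.*

*Moreover, let $\varepsilon=c_1T^\kappa\|u\|$, $x(0)=0$, and $v=0$. Then the diameter of the set of Markov parameters $C'(A')^{\nu+\mu-1}B'$ over $\mathcal C_n(\varepsilon)$ tends to infinity as $T\to0$.*

*Proof.* Rescaling time turns the plant into $(TA,TB,C)$ on $[0,1]$. It preserves consistency, closed-loop stability, and the ratio $\varepsilon/\|u\|$. By Theorem 1, the first three claims follow once the margin of this triple is shown to be of exact order $T^\kappa$.

We have $\operatorname{adj}(sI-TA)=\sum_{i<n}\pi_i(s)(TA)^i$, with polynomials $\pi_i\to s^{n-1-i}$ as $T\to0$. Also $[\det(sI-TA)]_n\to1$. By the factorization in Lemma 1(i), the Bezoutian equals $O_TR_T$ up to left and right factors with invertible limits, where
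$$O_T:=\operatorname{col}(T^iCA^i)_{i<n},\qquad R_T:=[TB\ \ T^2AB\ \cdots\ T^nA^{n-1}B].$$

Any two flags admit a common adapted basis. Choose coordinates in which each $\mathcal K_i$ and each $\mathcal R_j$ is spanned by standard basis vectors $\mathrm e_h$. Define $i_h$ and $j_h$ by
$$\mathrm e_h\in\mathcal K_{i_h}\setminus\mathcal K_{i_h+1},\qquad \mathrm e_h\in\mathcal R_{j_h+1}\setminus\mathcal R_{j_h}.$$

The matrix $O_T\operatorname{diag}(T^{-i_h})$ converges as $T\to0$. Column $h$ of its limit has a single nonzero block, $CA^{i_h}\mathrm e_h$, in position $i_h$. This limit is injective: a combination of the $\mathrm e_h$ with $i_h=i$ that is annihilated by $CA^i$ lies in $\mathcal K_{i+1}$, and so is zero. Dually, $\operatorname{diag}(T^{-j_h-1})R_T$ has a surjective limit.

The $n$-th singular value of $O_TR_T$ is therefore of exact order $T^{\max_h(i_h+j_h+1)}$. This exponent is $\kappa$, since $\mathcal K_i\not\subseteq\mathcal R_j$ holds exactly when some $h$ has $i_h\ge i$ and $j_h\ge j$.

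For the last claim, take nonzero vectors $f\in\mathcal K_{\nu-1}$ and $g\perp\mathcal R_{\mu-1}$, and let $A_\theta:=A+\theta fg^\top$. Expanding the powers shows that $CA_\theta^hB=CA^hB$ for $h<\nu+\mu-1$. For $h=\nu+\mu-1$, the difference is $\theta$ times the nonzero matrix $CA^{\nu-1}fg^\top A^{\mu-1}B$.

For fixed $\theta$, the impulse responses thus differ by $O(t^{\nu+\mu-1})$, and the zero-state outputs differ by $O(T^{\nu+\mu})\|u\|$. Since $\kappa<\nu+\mu$, the triple $(A_\theta,B,C)$ lies in $\mathcal C_n(\varepsilon)$ for all small $T$. As $\theta$ is arbitrary, the claim follows. ∎

**Example 1.** The plant used in [8] has unequal observability indices:
$$A=\begin{bmatrix}1&2&0\\0&2&1\\3&0&1\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&1\\1&2\end{bmatrix},\quad C=\begin{bmatrix}1&0&2\\0&1&1\end{bmatrix}.$$
Here $\nu=\mu=2$, and $\ker C$ is spanned by $(-2,-1,1)^\top\notin\operatorname{im}B$. Hence $\kappa=3$. Short experiments tolerate a noise-to-signal ratio of order $T^3$ and no more, whereas determining $CA^3B$ with bounded error requires a ratio $O(T^4)$. Our controller has at most $2$ states, compared with $36$ in [8] and $9$ with the filter of [9].

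**Example 2.** For $P(s)=1/s^n$, we have $\mathcal K_i=\mathcal R_{n-i}$, so $\kappa=n$ and $\nu+\mu=2n$. Stabilization tolerates a ratio of order $T^n$, whereas determining $CA^{2n-1}B$ with bounded error requires $O(T^{2n})$.

## VII. Concluding Remarks

For minimal continuous-time MIMO plants and exciting inputs, the minimality margin determines the noise limit of LTI stabilization up to the factors in (20). Among plants with given dimensions and bounded spectral radius, under a given experiment, no method can improve on the guarantee of Algorithm 1 by more than a fixed factor, however close the plant is to losing minimality.

The constants were chosen to keep the proofs short. They grow like $n^{O(n)}$ and are too conservative to serve as numerical design rules. The best dependence on $n$, the sharp behavior for long experiments, and whether a direct LMI can attain the same guarantee remain open.
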